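\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\VDR}{\widehat V^{\pi}_{\mathrm{DR}}}
\newcommand{\VPB}{\widehat V^{\pi}_{\mathrm{DR\mbox{-}PB}}}
\newcommand{\wm}{w_{\max}}
\allowdisplaybreaks

\title{\bf Off-Policy Evaluation Below the Efficiency Bound\\ Using Pairwise Information Borrowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation (OPE) in contextual bandits with a known logging policy, $d$-dimensional contexts and $\beta$-H\"older mean rewards, $0<\beta\le1$. Existing bounds on the mean squared error (MSE) approach the semiparametric efficiency bound from above. We show that borrowing information between nearby contexts can bring the MSE below the efficiency bound, uniformly over the model, and we determine by how much. Our estimator, Doubly Robust with Pairwise Borrowing (DR-PB), moves weight between nearby observations whose importance weights disagree. For every pair of measurable policies with overlap and every bias budget $b$, its MSE is at most the efficiency bound plus $n^{-1}\{Cn^{-2\beta/(2\beta+d)}-c\,\Gamma_n(b)\}$, where $\Gamma_n(b)$ is an explicit measure of the roughness of the importance weights. We prove a lower bound of the same form for all estimators within the budget, with a logarithmic loss in some cases when $\beta=1$. For Lipschitz rewards and $d\le3$, every nonconstant deterministic target policy can be evaluated with MSE below the efficiency bound by order $n^{-4/3}$. For piecewise Lipschitz weights, both this order and the restriction $d\le3$ are sharp. Over all policies, the critical dimension is $d=4\beta$.
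\end{abstract}

\section{Introduction}

Contextual bandits model repeated decisions in areas such as news recommendation \citep{li2011} and online advertising \citep{bottou2013}. In each round a context arrives, an action is selected, and only the reward of that action is revealed. Deploying an untested policy can be costly. Off-policy evaluation (OPE) therefore estimates the value of a target policy from the records of a different, logging policy.

Three estimators are standard. $(i)$ The \emph{direct method} (DM) averages the predictions of a fitted reward model and inherits its bias. $(ii)$ \emph{Inverse propensity scoring} (IPS) reweights the observed rewards \citep{horvitz1952}. It is unbiased but can be noisy. $(iii)$ The \emph{doubly robust} (DR) estimator reweights the residuals of a reward model \citep{robins1995,dudik2011}. With a consistent cross-fitted model, it attains the semiparametric efficiency bound asymptotically \citep{hahn1998,chernozhukov2018}.

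Many refinements accept some bias in return for lower variance. \citet{wang2017} switch to DM where the importance weights are large, and \citet{su2020} shrink those weights. \citet{kallus2018}, \citet{armstrong2021} and \citet{hirshberg2021} optimize weights against a class of reward functions, and \citet{spear2026} combine kernels with weighted importance sampling. Our starting point is the work of \citet{dasgupta2021}. They borrow information between similar contexts through a kernel that depends on the importance weights, and they switch between DM and DR context by context. Their Theorem~1 states that the bias of their direct method vanishes, without a rate. Their Theorem~2 bounds the mean squared error (MSE) of their switching estimator, DR-IC, by terms of order $1/n$ plus a squared bias. Sharper results have appeared since. \citet{mou2023} identify the local minimax risk over kernel Hilbert spaces up to a constant factor. \citet{mou2022} bound the MSE of cross-fitted DR by the efficiency bound plus $2/n$ times a weighted risk of the reward model. They leave open the derivation of second-order lower bounds with the exact first-order term.

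Second-order terms are understood in several other problems. Learning a nuisance function adds a positive term in partially linear and shift models \citep{golubev2000,dalalyan2006}, and \citet{li2026} prove a lower bound of this type for unbiased estimators in sequential experiments. Negative terms arise for a bounded normal mean \citep{levit1980} and for a smooth distribution function \citep{reiss1981,golubev1996}. The latter is the closest precedent for our results, because smoothing an indicator function there plays the role of smoothing a deterministic policy here. For randomized experiments, \citet{sudijono2026} expand the minimax risk to second order, and \citet{kelley2026} expand the risk of regression adjustment. To our knowledge, no earlier work determines when, or by how much, an OPE estimator can improve on the efficiency bound.

We answer this question with an estimator that we call \underline{D}oubly \underline{R}obust with \underline{P}airwise \underline{B}orrowing (DR-PB). The answer has two parts.

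First, we construct a kernel whose bandwidth is set by the local oscillation of the importance weights, and use it to correct DR by differences of nearby rewards. The bias is $o(n^{-1/2})$ uniformly over the model, with no continuity assumption on the policies. The MSE bound has the efficient leading constant and contains a negative term of order $\Gamma_n(b)/n$, where $b$ is the permitted bias. When this term dominates the cost of learning the rewards, DR-PB has smaller MSE than DR supplied with the true reward function.

Second, we prove that no estimator gains more, up to constants and, in some cases with $\beta=1$, a logarithmic factor. This holds for each pair of policies and each bias budget. The separate bias and MSE guarantees of \citet{dasgupta2021} are thus replaced by a description of the optimal trade-off between the two.

\section{Preliminaries}

We observe $n\ge2$ i.i.d.\ triples $\mathcal D=\{(x_i,a_i,r_i)\}_{i=1}^n$. The context $x_i\in\mathcal X=[0,1]^d$ has an unknown distribution. The action $a_i$ lies in a finite set $\mathcal A$ with $|\mathcal A|\ge2$ and is drawn from a known logging policy $\mu(\cdot\mid x_i)$. Write $z=(x,a)$. Given $z_i$, the reward has mean $f(z_i)$ and variance $\sigma^2(z_i)$, and we put $\xi_i=r_i-f(z_i)$.

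The target policy is $\pi(a\mid x)=w(x,a)\mu(a\mid x)$, where $w$ is the importance weight. Both policies are Borel measurable. For a function $g$ of $z$, let
\[
v_g(x)=\sum_{a\in\mathcal A}\pi(a\mid x)g(x,a),\qquad \Delta_i(g)=w(z_i)g(z_i)-v_g(x_i).
\]
Then $\E[\Delta_i(g)\mid x_i]=0$. The quantity to be estimated is $V^\pi=\E\, v_f(x_1)$.

We write $|x-x'|$ for the maximum-norm distance and $dz$ for Lebesgue measure on $\mathcal X$ times counting measure on $\mathcal A$. For $0<\beta\le1$, the H\"older norm is
\[
\|g\|_\beta=\max\Big\{\sup_z|g(z)|,\ \max_a\sup_{x\ne x'}\frac{|g(x,a)-g(x',a)|}{|x-x'|^\beta}\Big\}.
\]
The usual rate for learning such a function in squared error is $\varepsilon_n=n^{-2\beta/(2\beta+d)}$.

\emph{Doubly Robust Estimator:} Let $\widehat f_i$ be any bounded reward model computed without the $i$-th observation, and set
\begin{equation}\label{eq:DR}
\VDR=\frac1n\sum_{i=1}^n\big\{w(z_i)r_i-\Delta_i(\widehat f_i)\big\}.
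\end{equation}
The choice $\widehat f_i=0$ gives IPS. We will also use the following \emph{partition model}. Split the sample into two halves, and split $\mathcal X$ into cubes of side $1/M$, where $M=\lceil n^{1/(2\beta+d)}\rceil$. Using the half that does not contain $i$, let $\widehat f_i(x,a)$ be the average reward for action $a$ in the cube of $x$. An empty average is zero. Clip the result to $[-L,L]$, where $L$ is the bound in Assumption~\ref{as:reward} below.

\emph{Efficiency Bound:} Let $\Phi_i=w(z_i)\xi_i+v_f(x_i)-V^\pi$ and $\Phi=\sum_i\Phi_i$. The efficiency bound is $\E\Phi_1^2/n$ \citep{hahn1998}. It equals the MSE of \eqref{eq:DR} with the oracle choice $\widehat f_i=f$. We measure an estimator by its normalized excess MSE,
\[
\Ex(\widehat V)=n\,\E(\widehat V-V^\pi)^2-\E\Phi_1^2 .
\]
Every estimator of the form \eqref{eq:DR} has $\Ex(\VDR)\ge0$; see \eqref{eq:exDR}.

\section{Our Approach}

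The noise contributes the sum of the squared weights to the variance of DR. Moving weight from an observation with a large importance weight to one with a small importance weight reduces this sum. If the two observations have the same action and nearby contexts, the move causes little bias. DR-PB makes such moves wherever the weights change quickly enough.

\subsection{Information Borrowing Kernel}

Fix a threshold $\lambda>0$. For $z=(x,a)$, the neighbors that disagree with $z$ at scale $s$ are
\[
N(z,s)=\big\{x'\in\mathcal X:\ |x'-x|\le s,\ \ |w(x',a)-w(z)|>\lambda s^\beta\big\}.
\]
The bandwidth at $z$ is the largest dyadic scale at which a fixed fraction of the neighbors disagree:
\[
h(z)=\max\Big\{s\in\{1,\tfrac12,\tfrac14,\dots\}:\ \vol\, N(z,s)\ge\tfrac13(s/2)^d\Big\}.
\]
We set $h(z)=0$ if there is no such scale. For $z'=(x',a')$, define
\begin{align*}
K_0(z,z')&=\frac{\lambda h(z)^\beta}{1+nh(z)^d}\ \mathrm{sign}\big(w(z)-w(z')\big)\ \indic\{a'=a,\ x'\in N(z,h(z))\},\\
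K(z,z')&=K_0(z,z')-K_0(z',z).
\end{align*}
The kernel $K$ is antisymmetric and vanishes unless $a=a'$. Whenever $K_0(z,z')$ or $-K_0(z',z)$ is nonzero, it has the sign of $w(z)-w(z')$. Hence $|K(z,z')|=|K_0(z,z')|+|K_0(z',z)|$, and
\begin{equation}\label{eq:key}
K(z,z')\{w(z)-w(z')\}\ \ge\ \lambda\,|K(z,z')|\,|x-x'|^\beta .
\end{equation}

Letting the bandwidth depend on the importance weights is an idea of \citet{dasgupta2021}. Our particular bandwidth is modeled on the maximal functions that measure smoothness in harmonic analysis \citep{devore1984}.

\subsection{Doubly Robust Method with Pairwise Borrowing}

For a step size $\gamma\ge0$, the DR-PB estimator is
\begin{equation}\label{eq:PB}
\VPB=\VDR-\frac\gamma n\sum_{i<j}K(z_i,z_j)(r_i-r_j).
\end{equation}
This is a form of context-based switching: a pair contributes only if one of its members has positive bandwidth. The bandwidth may be far below the typical spacing $n^{-1/d}$ between contexts. In that case only unusually close pairs contribute, as in variance estimation under random design \citep{robins2008,shen2020}.

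\subsection{Choosing the Threshold Parameter}\label{sec:tuning}

Let $b\in[0,\infty]$ be the largest bias that we accept. Define
\begin{align}
E_n(\lambda)&=\inf_{\|u\|_\beta\le\lambda}\int(w-u)^2\,\min\Big\{1,\ n\Big(\frac{|w-u|}{\lambda}\Big)^{d/\beta}\Big\}\,dz,\label{eq:En}\\
\kappa(\lambda)&=\min\{\lambda^2/n,\ \lambda b\},\qquad
\Gamma_n(b)=\inf_{\lambda\ge1}\{E_n(\lambda)+\kappa(\lambda)\}.\label{eq:Gamma}
\end{align}
We call $\Gamma_n(b)$ the \emph{borrowing gain}. It can be determined from the policies before any data are seen. Without the minimum in \eqref{eq:En}, $\Gamma_n(\infty)$ would be a squared $K$-functional of $w$ in the sense of interpolation theory. The minimum is of the order of the probability that another observation is close enough to borrow from.

We choose $\lambda$ and $\gamma$ by
\begin{equation}\label{eq:tuning}
\kappa(\lambda)=\frac{\Gamma_n(b)}{128},\qquad \gamma=\frac{c_0\,\kappa(\lambda)}{G_0},\qquad G_0=\frac n2\iint K(z,z')\{w(z)-w(z')\}\,dz\,dz',
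\end{equation}
where $c_0$ is a small constant. If $\Gamma_n(b)=0$, or if this $\lambda$ is smaller than the constant $\lambda_0$ of Theorem~\ref{thm:finite}, we set $\gamma=0$. The context distribution is not used.

\section{Analysis}

\subsection{Main Results}

Theorem~\ref{thm:finite} bounds the bias and MSE of DR-PB for an arbitrary context distribution. Theorem~\ref{thm:upper} evaluates these bounds for the tuning \eqref{eq:tuning}, and Theorem~\ref{thm:lower} gives the corresponding lower bound. The proofs are in the appendix.

\begin{assumption}\label{as:reward}
For constants $0<\sigma_0^2\le L$ and $\wm<\infty$:
(i) $\|f\|_\beta\le L$;
(ii) $\|\sigma^2\|_\beta\le L$ and $\sigma^2(z)\ge\sigma_0^2$ for all $z$;
(iii) $0\le w\le\wm$.
\end{assumption}

This covers Gaussian noise, and also Bernoulli rewards whose means are bounded away from $0$ and $1$.

\begin{theorem}[Bias and MSE of $\VPB$]\label{thm:finite}
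Let Assumption~\ref{as:reward} hold, let $\gamma\ge0$, and let $\lambda\ge\lambda_0:=2L(\wm+4L)/\sigma_0^2$. With $K_{12}=K(z_1,z_2)$, put
\[
G=\frac{n-1}2\,\E\big[K_{12}\{w(z_1)-w(z_2)\}\big]\ge0,\qquad H=n\,\E K_{12}^2+n^2\,\E\big[\E(|K_{12}|\mid z_1)^2\big].
\]
For every context distribution, $|\E\VPB-V^\pi|\le\gamma LG/\lambda$ and
\[
\Ex(\VPB)\le2\,\Ex(\VDR)-\gamma\sigma_0^2G+2\gamma^2\Big\{(L+4L^2)H+\frac{nL^2G^2}{\lambda^2}\Big\}.
\]
\end{theorem}

The saving is linear in $\gamma$ and its price is quadratic. To evaluate both, we add a condition on the design.

\begin{assumption}\label{as:design}
For constants $\bar p>1$ and $\mu_0>0$:
(i) the contexts have a density $p$ with $1/\bar p\le p\le\bar p$;
(ii) $\mu(a\mid x)\ge\mu_0$ for all $(x,a)$. We then take $\wm=1/\mu_0$.
\end{assumption}

No continuity of $p$, $\mu$ or $\pi$ is required. For given policies, let $\mathcal M$ be the set of all context and reward distributions that satisfy Assumptions~\ref{as:reward} and~\ref{as:design}. The minimax excess MSE under the bias budget $b$ is
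\[
\mathcal R_n(b)=\inf\Big\{\sup_{\mathcal M}\Ex(\widehat V):\ \sup_{\mathcal M}|\E\widehat V-V^\pi|\le b\Big\}.
\]
The infimum is over all estimators, and $b=\infty$ imposes no restriction. Unless stated otherwise, the positive constants $c,C,c_0,n_0$ depend only on $(d,\beta,|\mathcal A|,L,\sigma_0,\bar p,\mu_0)$. In particular, they do not depend on $n$, $b$ or the policies. The values of $c$ and $C$ may change between occurrences.

\begin{theorem}[Gain attained by $\VPB$]\label{thm:upper}
There is $c_0>0$ such that, for all $n\ge2$, all $b\in[0,\infty]$ and all distributions in $\mathcal M$, the estimator tuned as in Section~\ref{sec:tuning} satisfies
\[
|\E\VPB-V^\pi|\le\min\big\{b,\sqrt{\Gamma_n(b)/n}\big\},\qquad
\Ex(\VPB)\le2\,\Ex(\VDR)-c\,\Gamma_n(b)+C/n.
\]
With the partition model,
\[
\mathcal R_n(b)\le\sup_{\mathcal M}\Ex(\VPB)\le C\varepsilon_n-c\,\Gamma_n(b).
\]
\end{theorem}

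\begin{remark}
Lipschitz functions are dense in $L^2(dz)$, so $\Gamma_n(b)\le\Gamma_n(\infty)\to0$ for any fixed pair of policies. The bias is therefore $o(n^{-1/2})$, uniformly over $\mathcal M$.
\end{remark}

For the endpoint $\beta=1$ we also use a single-scale version of the gain. Let $\Gamma_n^+(b)$ be given by \eqref{eq:Gamma} with $E_n(\lambda)$ replaced by
\[
E_n^+(\lambda)=\min\{1,n\lambda^{-d/\beta}\}\inf_{\|u\|_\beta\le\lambda}\int(w-u)^2\,dz .
\]

\begin{theorem}[Optimality of the gain]\label{thm:lower}
Let $n\ge n_0$ and $b\in[0,\infty]$. If $\beta<1$, then for every pair of policies with $\mu\ge\mu_0$,
\begin{equation}\label{eq:main}
c\,\varepsilon_n-C\,\Gamma_n(b)\ \le\ \mathcal R_n(b)\ \le\ C\varepsilon_n-c\,\Gamma_n(b).
\end{equation}
For every $\beta\le1$ and every such pair, the upper bound in \eqref{eq:main} holds, and
\begin{equation}\label{eq:main1}
\mathcal R_n(b)\ \ge\ c\,\varepsilon_n-C\min\big\{\Gamma_n^+(b),\ \Gamma_n(b)\log^2n\big\}.
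\end{equation}
\end{theorem}

The sign of $\mathcal R_n(b)$ is thus decided by a competition between the cost $\varepsilon_n$ of learning the rewards and the gain $\Gamma_n(b)$ from borrowing.

The lower bound has the following explanation. The classical proof of the efficiency bound perturbs $f$ in the direction $w$, and this leaves the model when $w$ is rough. We use a H\"older direction $u$ instead. We imitate the remainder $w-u$ by small bumps with random signs, which also perturb the context density. An isolated observation can hardly distinguish this imitation from $w$. Only close pairs can, and their contribution is $E_n(\lambda)$.

\begin{remark}
Letting $\lambda\to\infty$ gives $\Gamma_n(0)=0$, so $\mathcal R_n(0)\asymp\varepsilon_n$ for all policies and all $\beta\le1$. Hence an estimator must be biased in order to stay below the efficiency bound throughout $\mathcal M$.
\end{remark}

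\begin{remark}
Let $\beta=1$ and $b=\infty$. If $d\le2$, then $(w-u)^2\le\lambda^2/n$ wherever the minimum in \eqref{eq:En} is less than one. Thus $\Gamma_n^+(\infty)\le C\Gamma_n(\infty)$, and \eqref{eq:main} holds for all policies. It also holds for all policies if $d\ge5$, by Corollary~\ref{cor:dim}. With unrestricted bias, the logarithm can therefore matter only for $d\in\{3,4\}$. Corollary~\ref{cor:det} removes it, for all $d$ and $b$, for nonconstant deterministic targets with piecewise Lipschitz weights.
\end{remark}

\subsection{Comparing Different Switching Rules}

A simple case shows how our rule differs from earlier ones. Take $d=\beta=1$, two actions, uniform logging, and $\pi(1\mid x)=\indic\{x>1/2\}$. The Kullback--Leibler divergence of $\pi(\cdot\mid x)$ from $\mu(\cdot\mid x)$ is $\log2$ at every context. DR-IC thresholds this divergence, so it selects the same branch everywhere. Every action chosen by $\pi$ has weight $2$, so the rule of \citet{wang2017} also treats all contexts alike.

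In contrast, $h(z)$ is positive only within distance $2/\lambda$ of the decision boundary. Borrowing across the boundary lowers the variance by order $1/(n\lambda)$ and creates a squared bias of order at most $\lambda^{-4}$. A threshold of order $n^{1/3}$ gives a net saving of order $n^{-4/3}$. Learning the rewards costs only order $n^{-5/3}$.

\section{Examples}

We now evaluate the gain analytically for two families of policies.

Call $w$ \emph{piecewise Lipschitz} if there are a constant $C_w$ and a nonempty closed set $\mathcal S\subset\mathcal X$ with two properties. First, $\vol\{x\in\mathcal X:\dist(x,\mathcal S)\le s\}\le C_ws$ for all $s>0$. Second, each $w(\cdot,a)$ is $C_w$-Lipschitz on every line segment that avoids $\mathcal S$. This covers decision trees and linear classifiers evaluated under a Lipschitz logging policy.

\begin{corollary}[Deterministic target policies]\label{cor:det}
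Let $\beta=1$, and let $\pi$ be deterministic and not almost everywhere constant. Put
\[
\Theta_n(b)=\min\big\{n^{-1/3},\ n^{-(d-1)/(d+3)},\ b^{1/2},\ (nb^{d+1})^{1/(d+2)}\big\}.
\]
With constants that may depend on the policies, $\mathcal R_n(b)\le C\varepsilon_n-c\,\Theta_n(b)$. If $w$ is piecewise Lipschitz, then also $\mathcal R_n(b)\ge c\,\varepsilon_n-C\,\Theta_n(b)$ for $n\ge n_0$. In that case, as $n\to\infty$,
\[
\mathcal R_n(\infty)\asymp\begin{cases}-\,n^{-1/3},&d\le3,\\ +\,n^{-2/(d+2)},&d\ge4.\end{cases}
\]
\end{corollary}

Comparing $\Theta_n(b)$ with $\varepsilon_n$ shows how much bias is needed in the piecewise Lipschitz case. The least bias that allows an estimator to stay below the efficiency bound has order $n^{-4/3}$, $n^{-1}$ and $n^{-3/4}$ for $d=1,2,3$, respectively. In all three dimensions, a bias of order $n^{-2/3}$ is necessary and sufficient for a gain of the full order $n^{-1/3}$.

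\begin{corollary}[The critical dimension]\label{cor:dim}
Let $0<\beta\le1$ and $n\to\infty$.
(i) If $d>4\beta$, then $\mathcal R_n(b)\asymp\varepsilon_n$, uniformly in $b$ and in the policies.
(ii) If $d<4\beta$, then for every logging policy with $\mu\ge\mu_0$,
\[
\inf_\pi\mathcal R_n(\infty)\asymp-\min\big\{1,\ n^{(2\beta-d)/(2\beta+d)}\big\}.
\]
\end{corollary}

The policies that attain the order in (ii) may depend on $n$. For $d\le2\beta$, the saving for these policies is a constant fraction of the efficiency bound.

\section{Conclusions}

Information borrowing can improve on the efficiency bound for OPE, uniformly over a H\"older model. The possible improvement is governed by the local oscillation of the importance weights and by the frequency of close pairs of contexts. DR-PB attains it for every bias budget, up to the factors in Theorem~\ref{thm:lower}.

Our guarantees concern DR-PB and do not assert that DR-IC itself attains this improvement. They require finitely many actions and noise bounded away from zero. Theorems~\ref{thm:upper} and~\ref{thm:lower} also require Assumption~\ref{as:design}, and the tuning uses the constants of the model. The constants in \eqref{eq:main} do not match, so the sign of $\mathcal R_n(b)$ is undetermined when $\Gamma_n(b)\asymp\varepsilon_n$. We do not know whether the logarithm in \eqref{eq:main1} is needed, or what replaces $\Gamma_n$ when $\beta>1$.

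\appendix

\section{Proof of Theorem \ref{thm:finite}}

\textbf{Main idea of the proof:} The correction in \eqref{eq:PB} is positively correlated with $\Phi$, while \eqref{eq:key} keeps its mean small.

By definition,
\[
n(\VDR-V^\pi)=\Phi+U,\qquad U=\sum_i\Delta_i(f-\widehat f_i).
\]
The $i$-th term of $U$ has mean zero given $x_i$ and all other observations. It is therefore orthogonal to $\Phi_j$ for $j\ne i$ and to $v_f(x_i)-V^\pi$. It is also orthogonal to $w(z_i)\xi_i$, because it does not involve $r_i$. Hence $\VDR$ is unbiased, $\E\Phi U=0$, and
\begin{equation}\label{eq:exDR}
\Ex(\VDR)=\E U^2/n .
\end{equation}

Abbreviate $w_i=w(z_i)$, $\sigma_i^2=\sigma^2(z_i)$ and $K_{ij}=K(z_i,z_j)$. Put $B_{ij}=K_{ij}\{f(z_i)-f(z_j)\}$. By antisymmetry of $K$,
\[
S:=\sum_{i<j}K_{ij}(r_i-r_j)=\sum_ik_i\xi_i+B,\qquad k_i=\sum_{j\ne i}K_{ij},\quad B=\sum_{i<j}B_{ij}.
\]
By \eqref{eq:key}, both $|B_{12}|$ and $|K_{12}(\sigma_1^2-\sigma_2^2)|$ are at most $(L/\lambda)K_{12}(w_1-w_2)$. In particular $|\E S|=|\E B|\le nLG/\lambda$, which proves the bias bound.

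Since $|v_f-V^\pi|\le2L$, the same two inequalities give
\begin{align*}
\E\Phi S&=\binom n2\E\Big[K_{12}(w_1\sigma_1^2-w_2\sigma_2^2)+\{v_f(x_1)+v_f(x_2)-2V^\pi\}B_{12}\Big]\\
&\ge\Big(\sigma_0^2-\frac{\wm L+4L^2}{\lambda}\Big)nG\ \ge\ \frac{\sigma_0^2}2\,nG .
\end{align*}

Expanding the square shows that $\E k_i^2\le H$. Terms $B_{ij}$ with disjoint index pairs are independent, and $|B_{12}|\le2L|K_{12}|$. Thus
\[
\Var(B)\le n^2\,\E B_{12}^2+n^3\,\E\big[\E(B_{12}\mid z_1)^2\big]\le4L^2nH.
\]
The noise part of $S$ is orthogonal to $B$, and $\sigma_i^2\le L$, so
\[
\E S^2\le(L+4L^2)nH+n^2L^2G^2/\lambda^2 .
\]
Finally, $n(\VPB-V^\pi)=\Phi+U-\gamma S$. Therefore
\[
n\,\Ex(\VPB)=\E(U-\gamma S)^2-2\gamma\,\E\Phi S\le2\,\E U^2+2\gamma^2\,\E S^2-\gamma\sigma_0^2nG,
\]
and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:upper}}

\textbf{Main idea of the proof:} We compare $E_n$, $G_0$ and $H$ with the single quantity
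\[
J=\int\lambda^2h(z)^{2\beta}\min\{1,nh(z)^d\}\,dz .
\]

\begin{lemma}\label{lem:J}
Under Assumption~\ref{as:design}, if $\lambda\ge\wm$, then (a) $E_n(8\lambda)\le64J$, (b) $G_0\ge cJ$, and (c) $H\le CJ$.
\end{lemma}

\begin{proof}
(a) Fix an action and omit it from the notation. Let $x\ne x'$ and $\delta=\max\{h(x),h(x'),|x-x'|\}$. We claim that
\begin{equation}\label{eq:pointwise}
|w(x)-w(x')|\le8\lambda\delta^\beta .
\end{equation}
Choose an integer power $s$ of two with $2\delta\le s<4\delta$. If $s>1$, then $\delta>1/4$, and \eqref{eq:pointwise} follows from $\wm\le\lambda$.

If $s\le1$, then $N(x,s)$ and $N(x',s)$ both have volume less than $\frac13(s/2)^d$, because $s$ exceeds both bandwidths. The set $\{x''\in\mathcal X:|x''-x|\le s/2\}$ has volume at least $(s/2)^d$, and its points are within distance $s$ of both $x$ and $x'$. One of them lies outside $N(x,s)\cup N(x',s)$. Comparing with this point gives $|w(x)-w(x')|\le2\lambda s^\beta\le8\lambda\delta^\beta$, as claimed.

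Now define, by a variant of McShane's extension formula,
\[
u(x)=\min\Big\{\wm,\ \inf_{x'\in\mathcal X}\big[w(x')+8\lambda h(x')^\beta+8\lambda|x-x'|^\beta\big]\Big\}.
\]
Then $\|u\|_\beta\le8\lambda$. The choice $x'=x$ gives $u\le w+8\lambda h^\beta$, and \eqref{eq:pointwise} gives $u\ge w-8\lambda h^\beta$. Using this $u$ for each action in \eqref{eq:En} proves (a).

(b) We have $G_0=n\iint|K_0(z,z')|\,|w(z)-w(z')|\,dz'\,dz$. By the definitions of $N$ and $h$,
\[
G_0\ge n\int\frac{\lambda^2h^{2\beta}}{1+nh^d}\cdot\frac13\Big(\frac h2\Big)^d dz\ge cJ.
\]

(c) The law of $z_1$ has density at most $\bar p$, so it suffices to bound the corresponding integrals with respect to $dz$. Since $\vol\, N(z,h)\le(2h)^d$, we have $n\iint K_0^2\le CJ$.

Put $e=\lambda h^\beta\min\{1,nh^d\}$, so that $\|e\|_{L^2}^2\le J$. For $\phi\ge0$, extended by zero outside $\mathcal X$, let $\phi^*(x,a)$ be the supremum of the averages of $\phi(\cdot,a)$ over cubes centered at $x$. Then
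\[
n\int|K_0(z,z')|\,\phi(z')\,dz'\le2^de(z)\phi^*(z).
\]
With $\phi=1$, this bounds the $L^2$ norm of $z\mapsto n\int|K_0(z,z')|\,dz'$ by $C\sqrt J$.

The Hardy--Littlewood inequality states that $\|\phi^*\|_{L^2}\le C_d\|\phi\|_{L^2}$ \citep[Chapter~I]{stein1970}. Integrating the last display over $z$ therefore gives
\[
n\iint|K_0(z,z')|\,\phi(z')\,dz'\,dz\le C\sqrt J\,\|\phi\|_{L^2}.
\]
By duality, $z'\mapsto n\int|K_0(z,z')|\,dz$ also has $L^2$ norm at most $C\sqrt J$. Together these bounds prove (c).
\end{proof}

If Section~\ref{sec:tuning} sets $\gamma=0$, then $\Gamma_n(b)\le128\lambda_0^2/n$. The first two claims of the theorem then follow from unbiasedness of DR and \eqref{eq:exDR}.

Otherwise $\lambda\ge\lambda_0\ge\wm\ge1$. Write $\kappa=\kappa(\lambda)$. Since $\kappa(8\lambda)\le64\kappa$, Lemma~\ref{lem:J}(a) gives
\[
128\kappa=\Gamma_n(b)\le E_n(8\lambda)+\kappa(8\lambda)\le64J+64\kappa .
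\]
Thus $J\ge\kappa$. Parts (b) and (c) now give $G_0\ge c\kappa>0$ and $H\le CG_0$. Assumption~\ref{as:design} gives $cG_0\le G\le CG_0$. With $\gamma=c_0\kappa/G_0$ and $\kappa\le\lambda^2/n$, we obtain
\[
\gamma G\ge cc_0\kappa,\qquad \gamma^2H\le Cc_0^2\kappa,\qquad \frac{n\gamma^2G^2}{\lambda^2}\le Cc_0^2\kappa,\qquad \frac{\gamma G}\lambda\le Cc_0\frac\kappa\lambda,
\]
where $c$ and $C$ do not depend on $c_0$. Also $\kappa/\lambda\le\min\{b,\sqrt{\kappa/n}\}$. For small enough $c_0$, Theorem~\ref{thm:finite} yields the first two claims.

It remains to show that $\Ex(\VDR)\le C\varepsilon_n$ for the partition model. Each half has size $n'\ge n/3$. Consider a cell, that is, a cube together with an action. Suppose it has probability $P$ and contains $N$ training points. Given the training contexts and actions, the MSE of the model at any point of the cell is at most $L^2M^{-2\beta}+C/(1+N)$. For binomial $N$ we have $\E(1+N)^{-1}\le1/(n'P)$. Summing over cells,
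\[
\E(f-\widehat f_i)^2(z_i)\le C(M^{-2\beta}+M^d/n)\le C\varepsilon_n .
\]
Given one half of the sample, the terms of $U$ from the other half are independent and centered. Hence $\E U^2\le2\wm^2\sum_i\E(f-\widehat f_i)^2(z_i)\le Cn\varepsilon_n$. Since $1/n\le\varepsilon_n$, the proof is complete. \qed

\section{Proof of Theorem \ref{thm:lower}}

The upper bound is Theorem~\ref{thm:upper}, so only the lower bounds need proof.

\textbf{Main idea of the proof:} We construct a prior under which $\Phi$ is close to a random variable $T$ with $\E[T\mid\mathcal D]=0$. No statistic can then be strongly correlated with $\Phi$, and this limits the gain. The integration by parts is that of the van Trees inequality \citep{gill1995}. Perturbing two nuisance functions with common random signs follows \citet{robins2009}.

Fix $\lambda\ge1$ and $u$ with $\|u\|_\beta\le\lambda$. Clipping $u$ to $[0,\wm]$ increases neither $\|u\|_\beta$ nor $|w-u|$, so we assume $0\le u\le\wm$. Let $g=w-u$ and fix an integer $m\ge0$. For $0\le k\le m$, put $A_k=2^{-k}\wm$ and $s_k=(A_k/\lambda)^{1/\beta}$. Partition $\mathcal X\times\mathcal A$ into the level sets
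\[
\mathcal Z_k=\{A_k/2<|g|\le A_k\}\quad(k<m),\qquad \mathcal Z_m=\{|g|\le A_m\}.
\]
Let $\ell=1$ if $\beta<1$ and $\ell=m+1$ if $\beta=1$, and set
\[
\Xi=\sum_{k=0}^m\min\{1,ns_k^d\}\int_{\mathcal Z_k}g^2\,dz .
\]
We will prove, with constants independent of $\lambda$, $u$ and $m$, that
\begin{equation}\label{eq:goal}
\mathcal R_n(b)\ge c\,\varepsilon_n-C\big\{\Xi+\ell^2\kappa(\lambda)+n^{-2\beta/d}\big\}.
\end{equation}

This implies the theorem. For $m=0$ we have $\Xi\le C\min\{1,n\lambda^{-d/\beta}\}\int g^2\,dz$. For $m=\lceil\log_2n\rceil$ we have
\[
\Xi\le C\int g^2\min\{1,n(|g|/\lambda)^{d/\beta}\}\,dz+Cn^{-2}.
\]
Since $n^{-2}\le n^{-2\beta/d}=o(\varepsilon_n)$, optimizing over $u$ and $\lambda$ gives \eqref{eq:main} and \eqref{eq:main1}.

\paragraph{(i) The prior.}
Call level $k$ \emph{active} if $ns_k^d\le1$. Let $j$ range over the triples $(k,a,Q)$, where $k$ is active, $a\in\mathcal A$, and $Q$ is a half-open cube of the grid $s_k\mathbb Z^d$ that meets $\mathcal X$. Define
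\[
\psi_j(x,a')=A_k\Big(1-\frac{\dist(x,Q)}{s_k}\Big)_+\indic\{a'=a\},\qquad
\phi_j(x)=\frac{g(x,a)}{A_k}\,\indic\{x\in Q,\ (x,a)\in\mathcal Z_k\}.
\]
We have $|\phi_j|\le1$, and the functions $\phi_j$ belonging to one action are nonzero on disjoint sets. Let $g_0$ equal $g$ on the inactive level sets and zero elsewhere. Since $\psi_j=A_k$ on $Q\times\{a\}$,
\begin{equation}\label{eq:reproduce}
\sum_j\psi_j(z)\phi_j(x)=g(z)-g_0(z).
\end{equation}

For signs $\theta_j$ and a constant $\alpha\in(0,1/2]$ to be fixed below, put $y=\alpha^{-1}\sum_j\theta_j\psi_j$. The part of $y$ from level $k$ is bounded by $CA_k=C\lambda s_k^\beta$ and has Lipschitz constant at most $CA_k/s_k$. Its increment over a distance $\delta$ is therefore at most
\[
C\lambda\delta^\beta\min\{(\delta/s_k)^{1-\beta},\ (s_k/\delta)^\beta\}.
\]
The scales $s_k$ form a geometric sequence, so summing over the active levels gives
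\begin{equation}\label{eq:y}
\|y\|_\beta\le C\lambda\ell,\qquad \sup|y|\le C\lambda n^{-\beta/d}.
\end{equation}

Next, partition $\mathcal X$ into cubes $Q'_l$ of side $1/M$, with $M=\lceil n^{1/(2\beta+d)}\rceil$. For an action $a_0$, let
\[
\chi_l(x,a)=\tfrac L4M^{1-\beta}\dist(x,\mathbb R^d\setminus Q_l')\,\indic\{a=a_0\},\qquad f_\omega=\sum_l\omega_l\chi_l .
\]
If all $|\omega_l|\le1$, then $\|f_\omega\|_\beta\le L/4$. Since $\sum_a\pi(a\mid x)^2\ge1/|\mathcal A|$, we can choose $a_0$ so that
\begin{equation}\label{eq:a0}
\sum_l\int\pi(a_0\mid x)^2\chi_l(x,a_0)^2\,dx\ge cM^{-2\beta}.
\end{equation}

Let $q(s)=\frac{15}{16}(1-s^2)^2$ on $[-1,1]$. This density and its derivative vanish at $\pm1$. Moreover $-(\log q)''\ge0$, and $\int(q')^2/q=-\int q\,(\log q)''=10$.

Put $\tau=c_1/(\lambda\ell)$. The parameters $(\theta,\omega,t)$ have independent coordinates. Each $\theta_j$ is uniform on $\{-1,1\}$, while each $\omega_l$ and $t/\tau$ have density $q$. Given the parameters, the noise is $N(0,\sigma_0^2)$, and the mean reward and context density are
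\[
f=f_\omega+t\sigma_0^2(u+y),\qquad
p(x)=\frac1Z\prod_j\{1+\alpha\theta_j\phi_j(x)\}\,\exp\Big\{tv_{f_\omega}(x)+\frac{t^2\sigma_0^2}2v_u(x)\Big\},
\]
where $Z$ is the normalizing constant.

At each $x$, at most $|\mathcal A|$ factors of the product differ from one. Choose $\alpha$ and then $c_1$ small enough that $Zp\in[\bar p^{-1/2},\bar p^{1/2}]$ and, using \eqref{eq:y}, $\|f\|_\beta\le L$. These bounds also hold when one $\theta_j$ is replaced by zero. The prior is then supported on $\mathcal M$. From here on, $\E$ includes the prior, and a bar over a function of $x$ denotes centering under $p$.

\paragraph{(ii) A random variable with posterior mean zero.}
Let $F$ be the joint density of the parameters and the data. Then
\[
T_0:=\partial_t\log F=\sum_i\Big\{(u+y)(z_i)\,\xi_i+\overline{v}_{f_\omega+t\sigma_0^2u}(x_i)\Big\}+\eta,\qquad \eta=\frac{q'(t/\tau)}{\tau q(t/\tau)}.
\]
Since $F$ vanishes at $t=\pm\tau$, we have $\E[T_0\mid\mathcal D]=0$. Also $\E\eta^2=10/\tau^2$.

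Use a superscript $(j)$ for a quantity in which $\theta_j$ is replaced by zero. In particular, $\xi_i^{(j)}=r_i-f^{(j)}(z_i)$. Let $\Lambda_j$ be the likelihood of the data after this replacement, divided by the original likelihood. Define
\[
T_j=\theta_j\Lambda_j\sum_i\psi_j(z_i)\{1-\alpha^2\phi_j(x_i)^2\}\,\xi_i^{(j)} .
\]
For fixed data, $FT_j$ equals $\theta_j$ times a quantity that does not depend on $\theta_j$. Summing over $\theta_j=\pm1$ shows that $\E[T_j\mid\mathcal D]=0$. Hence
\[
T=T_0-\alpha^{-1}\sum_jT_j\qquad\text{satisfies}\qquad\E[T\mid\mathcal D]=0 .
\]

Put $e_j(z)=\psi_j(z)\{\theta_j-\alpha\phi_j(x)\}$. By \eqref{eq:reproduce}, $g-y=g_0-\alpha^{-1}\sum_je_j$. Consequently $\Phi-T=\rho-\eta$, where
\begin{equation}\label{eq:rho}
\rho=\sum_ig_0(z_i)\xi_i+t\sigma_0^2\sum_i\overline v_y(x_i)+\frac1\alpha\sum_j\Big\{T_j-\sum_ie_j(z_i)\xi_i\Big\}.
\end{equation}

\paragraph{(iii) The remainder is small.}
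We show that
\begin{equation}\label{eq:rhobound}
\E\rho^2\le Cn\,(\Xi+n^{-2\beta/d}).
\end{equation}
All estimates in this step are conditional on the parameters and uniform in them. The first term of \eqref{eq:rho} has second moment at most $Cn\int g_0^2\,dz\le Cn\Xi$. By \eqref{eq:y} and $|t|\le c_1/\lambda$, the second has second moment at most $Cn^{1-2\beta/d}$.

For the third term, write
\[
\zeta_j=\frac{p^{(j)}}p=\frac{N_j}{1+\alpha\theta_j\phi_j},\qquad N_j=\frac Z{Z^{(j)}},\qquad R_{ij}=\prod_{i'\ne i}\zeta_j(x_{i'}).
\]
Because $j$ belongs to an active level, $\int\phi_j^2\le\int|\phi_j|\le1/n$. It follows that
\begin{equation}\label{eq:zeta}
|N_j-1|\le C\!\int|\phi_j|\le\frac Cn,\qquad |\zeta_j-1|\le C\Big(|\phi_j|+\int|\phi_j|\Big),\qquad\int\zeta_j\,p=1 .
\end{equation}
Factor $\Lambda_j=\Lambda'_j\prod_i\zeta_j(x_i)$, where $\Lambda_j'$ is the likelihood ratio of the rewards. Since $\theta_j(1-\alpha^2\phi_j^2)\zeta_j=N_j(\theta_j-\alpha\phi_j)$,
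\[
T_j=\Lambda_j'\sum_ie_j(z_i)N_jR_{ij}\,\xi_i^{(j)}.
\]
We compare $T_j$ with $\sum_ie_j(z_i)\xi_i$ through the intermediate quantity $T_j'=\sum_ie_j(z_i)N_jR_{ij}\,\xi_i$.

\emph{Contribution of the other contexts.} The noise is independent of the contexts and actions, so
\[
\E\Big[\sum_j\Big\{T_j'-\sum_ie_j(z_i)\xi_i\Big\}\Big]^2=n\sigma_0^2\,\E W^2,\qquad W=\sum_je_j(z_1)(N_jR_{1j}-1).
\]
We have $|e_j|\le2\psi_j$ and $\sum_j\psi_j\le C\sum_kA_k\le C$. Since $\E R_{1j}=1$, \eqref{eq:zeta} gives $|\E[W\mid z_1]|\le C/n$.

Let $c_{jj'}=\int(\zeta_j-1)(\zeta_{j'}-1)p$. By \eqref{eq:zeta} and the Cauchy--Schwarz inequality, $|c_{jj'}|\le C/n$. Hence
\[
|\mathrm{Cov}(R_{1j},R_{1j'})|=|(1+c_{jj'})^{n-1}-1|\le Cn|c_{jj'}| .
\]
Therefore
\begin{align*}
\Var(W\mid z_1)&\le Cn\int\Big(\sum_j\psi_j(z_1)|\zeta_j(x)-1|\Big)^2dx\\
&\le Cn\int\Big(\sum_j\psi_j(z_1)|\phi_j(x)|\Big)^2dx=Cn\sum_j\psi_j(z_1)^2\int\phi_j^2\,dx .
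\end{align*}
The second inequality uses \eqref{eq:zeta} and Jensen's inequality. The equality holds because only indices with action $a_1$ contribute, and their functions $\phi_j$ are nonzero on disjoint sets.

At level $k$ we have $\E\psi_j(z_1)^2\le CA_k^2s_k^d$. Thus
\[
\E W^2\le Cn^{-2}+C\sum_{k\text{ active}}ns_k^d\int_{\mathcal Z_k}g^2\,dz\le C(n^{-2\beta/d}+\Xi).
\]

\emph{Contribution of the shift in the rewards.} Fix $j=(k,a,Q)$ and condition also on $z_1,\dots,z_n$. Define vectors $\mathbf e,\mathbf h\in\mathbb R^n$ by
\[
\mathbf e_i=e_j(z_i)N_jR_{ij},\qquad \mathbf h_i=t\sigma_0^2\theta_j\psi_j(z_i)/\alpha .
\]
Then $\xi^{(j)}=\xi+\mathbf h$, and $\Lambda_j'$ is the ratio of the $N(0,\sigma_0^2I)$ density at $\xi+\mathbf h$ to that at $\xi$. Both $T_j=\Lambda_j'\langle\mathbf e,\xi+\mathbf h\rangle$ and $T_j'=\langle\mathbf e,\xi\rangle$ have conditional mean zero. Completing the square shows that the conditional second moment of their difference is
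\[
\big(e^{\|\mathbf h\|^2/\sigma_0^2}-1\big)\sigma_0^2\|\mathbf e\|^2+e^{\|\mathbf h\|^2/\sigma_0^2}\langle\mathbf e,\mathbf h\rangle^2\le2\|\mathbf e\|^2\|\mathbf h\|^2e^{\|\mathbf h\|^2/\sigma_0^2},
\]
where the norms are Euclidean.

Let $n_j$ count the contexts within distance $s_k$ of $Q$. Both vectors have at most $n_j$ nonzero entries. Moreover $|\mathbf h_i|\le C\tau A_k\le Cs_k^\beta\le C$, and $|\mathbf e_i|\le C2^{n_j}$ by \eqref{eq:zeta}. The last display is thus at most $s_k^{2\beta}(C^{n_j}-1)$ for a large enough $C$. The count $n_j$ is binomial with success probability at most $Cs_k^d$, and $ns_k^d\le1$. Hence
\[
\E(T_j-T_j')^2\le Cns_k^{d+2\beta}.
\]

Given $z_1,\dots,z_n$, the centered variable $T_j-T_j'$ depends only on those $\xi_i$ with $\psi_j(z_i)\ne0$. It is therefore orthogonal to all but a bounded number of the other such variables at its level. Level $k$ has at most $Cs_k^{-d}$ indices, so its sum has $L^2$ norm at most $C\sqrt n\,s_k^\beta$. Summing this geometric sequence over the active levels gives
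\[
\E\Big[\sum_j(T_j-T_j')\Big]^2\le Cn^{1-2\beta/d}.
\]
This completes the proof of \eqref{eq:rhobound}.

\paragraph{(iv) A limit on the gain.}
Let $\widehat V$ be an estimator whose bias is at most $b$ on $\mathcal M$. We may assume that its MSE is bounded on $\mathcal M$. Write
\[
U:=n(\widehat V-V^\pi)-\Phi=Y+X,\qquad Y=n\widehat V-\sum_iw(z_i)r_i,\qquad X=\sum_i\Delta_i(f).
\]
The variable $Y$ is a square-integrable function of the data. Hence $\E TY=0$.

The variable $X$ is a function of the parameters and $z_1,\dots,z_n$, and it has mean zero given the parameters and the contexts. Each term of $\Phi$, $\rho$ and $\eta$ is of one of two kinds. Either it has mean zero given the parameters and $z_1,\dots,z_n$, or it is a function of the parameters and the contexts. In both cases it is orthogonal to $X$. Consequently
\[
\E\Phi U=\E\Phi Y=\E(\rho-\eta)Y=\E(\rho-\eta)U .
\]
Averaging the excess MSE over the prior now gives
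\[
n\sup_{\mathcal M}\Ex(\widehat V)\ge\E(\Phi+U)^2-\E\Phi^2=\E U^2+2\,\E\rho U-2\,\E\eta U .
\]
We have $2|\E\rho U|\le\frac14\E U^2+4\,\E\rho^2$ and $2|\E\eta U|\le\frac14\E U^2+40/\tau^2$. Given the parameters, the mean of $U$ is $n$ times the bias, so we also have $2|\E\eta U|\le2\sqrt{10}\,nb/\tau$. Take the better of the two bounds on $\E\eta U$, and use \eqref{eq:rhobound} and $\tau=c_1/(\lambda\ell)$. This yields
\begin{equation}\label{eq:almost}
\sup_{\mathcal M}\Ex(\widehat V)\ge\frac{\E U^2}{2n}-C\big\{\Xi+n^{-2\beta/d}+\ell^2\kappa(\lambda)\big\}.
\end{equation}

\paragraph{(v) The cost of learning the rewards.}
It remains to show that $\E U^2\ge cn\varepsilon_n$. The variables $X_l=\sum_i\Delta_i(\chi_l)$ are functions of the data. For fixed data, consider the directional derivative $\partial=\sum_lX_l\,\partial/\partial\omega_l$, and put $T_*=\partial\log F$. We have $\partial U=\partial X=\sum_lX_l^2$. Both $F$ and its gradient in $\omega$ vanish on the boundary of $[-1,1]^{M^d}$. Integration by parts therefore gives
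\begin{equation}\label{eq:parts}
\E UT_*=-\sum_l\E X_l^2,\qquad \E T_*^2=-\E\,\partial^2\log F .
\end{equation}

Let $n_l'$ count the contexts in $Q'_l$. The functions $\chi_l$ are nonzero on disjoint sets and are bounded by $CM^{-\beta}$, and $nM^{-2\beta-d}\le1$. Hence
\begin{align*}
-\partial^2\log F&=\sum_lX_l^2\Big\{-(\log q)''(\omega_l)+\sigma_0^{-2}\sum_i\chi_l(z_i)^2\Big\}+nt^2\,\Var_{x\sim p}\Big(\sum_lX_lv_{\chi_l}(x)\Big)\\
&\le\sum_lX_l^2\big\{-(\log q)''(\omega_l)+CM^{-2\beta}n_l'+C\big\}.
\end{align*}
Given the parameters and the contexts, the mean of $X_l^2$ is
\begin{equation}\label{eq:Xl}
\sum_i\pi(a_0\mid x_i)^2\,\frac{1-\mu(a_0\mid x_i)}{\mu(a_0\mid x_i)}\,\chi_l(x_i,a_0)^2\le CM^{-2\beta}n'_l .
\end{equation}
Given the parameters, the first two moments of $M^{-2\beta}n_l'$ are bounded by a constant. Thus $\E T_*^2\le CM^d$.

On the other hand, $1-\mu(a_0\mid x)\ge\mu_0$ because $|\mathcal A|\ge2$. The left side of \eqref{eq:Xl}, together with \eqref{eq:a0}, gives $\sum_l\E X_l^2\ge cnM^{-2\beta}\ge cM^d$. By \eqref{eq:parts} and the Cauchy--Schwarz inequality,
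\[
\E U^2\ge\frac{(\E UT_*)^2}{\E T_*^2}\ge cM^d\ge cn\varepsilon_n .
\]
Substituting into \eqref{eq:almost} proves \eqref{eq:goal}. \qed

\section{Proofs of Corollaries \ref{cor:det} and \ref{cor:dim}}

\paragraph{Proof of Corollary \ref{cor:det}.}
Choose an action $a$ such that the set $D=\{x:\pi(a\mid x)=1\}$ and its complement both have volume at least some $m_0>0$. Then $w(\cdot,a)\ge1$ on $D$ and $w(\cdot,a)=0$ off $D$.

Let $\lambda\ge1$ and $\|u\|_\beta\le\lambda$. Put $B=\{x:|w-u|(x,a)\ge1/3\}$, and let $\widetilde u$ be $u(\cdot,a)$ clipped to $[1/3,2/3]$. Outside $B$, we have $u(\cdot,a)>2/3$ on $D$ and $u(\cdot,a)<1/3$ off $D$. Hence $\nabla\widetilde u=0$ outside $B$.

If $\vol\, B\le m_0/2$, then $\widetilde u$ takes each of the values $1/3$ and $2/3$ on a set of volume at least $m_0/2$. The $L^1$ Poincar\'e inequality on the cube, which is the second inequality below, then gives
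\[
\frac{m_0}6\le\int\Big|\widetilde u-\int\widetilde u\Big|\le C_d\int|\nabla\widetilde u|\le C\lambda\,\vol\, B .
\]
So $\vol\, B\ge c/\lambda$ in either case, and
\[
E_n(\lambda)\ge c\min\{\lambda^{-1},n\lambda^{-d-1}\}.
\]

Now suppose that $w$ is piecewise Lipschitz. For $0<s\le1$, set $u(x,a)=w(x,a)\min\{1,\dist(x,\mathcal S)/s\}$. On a segment that avoids $\mathcal S$, this function has Lipschitz constant at most $C_w+\wm/s$. If the segment from $x$ to $x'$ meets $\mathcal S$, both values of $u$ lie in $[0,\wm|x-x'|/s]$. Thus $\|u\|_\beta\le C'/s$ with $C'=C_w+\wm$, and $\int(w-u)^2\,dz\le Cs$. Take $s=C'/\lambda$ if $\lambda\ge C'$, and take $u=0$ otherwise. This gives
\[
E_n^+(\lambda)\le C\min\{\lambda^{-1},n\lambda^{-d-1}\}.
\]

Minimizing each of the four possible sums separately shows that
\[
\inf_{\lambda\ge1}\Big[\min\{\lambda^{-1},n\lambda^{-d-1}\}+\min\{\lambda^2/n,\lambda b\}\Big]\asymp\Theta_n(b).
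\]
Theorem~\ref{thm:upper} and \eqref{eq:main1} now give the two bounds. If $d\le3$, then $\Theta_n(\infty)=n^{-1/3}$ and $\varepsilon_n=o(n^{-1/3})$. If $d\ge4$, then $\Theta_n(\infty)=n^{-(d-1)/(d+3)}=o(\varepsilon_n)$. \qed

\paragraph{Proof of Corollary \ref{cor:dim}.}
Put $\delta_n=\min\{1,n^{(2\beta-d)/(2\beta+d)}\}$. Take $u=0$, with either $\lambda=1$ or $\lambda=n^{2\beta/(2\beta+d)}$. This shows that $\Gamma_n^+(b)\le C\delta_n$ for all policies and all $b$. If $d>4\beta$, then $\delta_n=o(\varepsilon_n)$, and (i) follows from Theorem~\ref{thm:upper} and \eqref{eq:main1}.

If $d<4\beta$, then $\varepsilon_n=o(\delta_n)$, and \eqref{eq:main1} gives $\mathcal R_n(\infty)\ge-C\delta_n$ for every $\pi$. For the converse, cut $\mathcal X$ along the first coordinate into an even number of slabs of equal width $s$, with $s^\beta\le1/(3\sqrt n)$. Let $\pi$ alternate between two actions from slab to slab, and let $a$ be one of them. Group the slabs into adjacent pairs, and pair their points by translation.

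The values of $w(\cdot,a)$ at paired points differ by at least $1$. If $\|u\|_\beta\le\lambda\le\sqrt n$, the values of $u(\cdot,a)$ differ by at most $1/3$. Thus $|w-u|\ge1/3$ on a set of measure at least $1/2$, and $E_n(\lambda)\ge c\min\{1,n\lambda^{-d/\beta}\}$. For $\lambda>\sqrt n$ we have $\lambda^2/n>1$. Minimizing over $\lambda$ gives $\Gamma_n(\infty)\ge c\,\delta_n$, and Theorem~\ref{thm:upper} proves (ii). \qed

\end{document}
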